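# One Cache for Every Tail: The Memory Cost of Not Choosing a Latency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-optimized prompt caching minimizes the total latency above a threshold that the operator fixes in advance. We ask how much memory one policy needs in order to match, at all thresholds at once, the policies of capacity $C$ tuned to each of them. We use the model of Zhang, Li, Moallemi and Peng, in which latency is linear in the uncached length, and we treat cache space as divisible.

In hindsight, on $T$ requests, capacity $(1+\ln T)C$ gives an exact match, and $(\ln T-6)C$ can be necessary. With capacity $\kappa C$, the worst-case loss is exactly an $e^{-\kappa}$ fraction of the optimal hit count. On every trace, a deterministic online policy attains this fraction against any finite family of tuned online policies, up to a term of order $\sqrt T$. For birth–death conversations with a common turn rate, in the large-system limit and against the best online policies, the fraction falls to at most $\exp(1-e^{\kappa})$. This bound is sharp over the model's parameters, and it is below 0.17% at twice the memory.

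## 1 Introduction

**Tail-Optimized Caching Needs a Threshold.** An LLM server answers a returning conversation faster if it has kept the key–value (KV) blocks of its history. Zhang, Li, Moallemi and Peng [1] evaluate eviction policies by *Tail Excess Latency*,
$$\mathrm{TEL}_\xi=\sum_t (b_t-\xi)^+,$$
where $b_t$ is the number of blocks computed for request $t$. Their policies, Tail-Optimized Belady and Tail-Optimized LRU (T-LRU), give up the blocks that would only push a request further below $\xi$.

The choice of $\xi$ matters. In their WildChat experiment at capacity 10,000, T-LRU improves P90 latency over LRU by 27.5% with a threshold of 150 ms, and worsens it by 13.3% with 500 ms. An operator usually cares about the mean and several tails together. *How much extra memory removes the need to choose?*

**Challenges of Serving All Thresholds.** Enlarging the cache and retuning $\xi$ can be very wasteful. Take one long conversation with history $3C$, $M$ medium ones with history $2C$, and $M$ short ones with history $C$. Each returns once, with an empty prompt. The long conversation opens first, followed by the medium ones. The short ones then open and return one at a time. The medium ones return next, and the long one returns last.

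Give Tail-Optimized Belady any capacity below $MC$. If $\xi\le C$, the medium conversations push out the long one, so it loses to a cache of size $C$ at threshold $2C$. If $\xi>C$, it stores no short conversation, so it loses at threshold $0$.

Yet capacity $2C$ suffices. Keeping $C$ blocks of the long conversation and all of the current short one saves $\min\{C,(3C-\xi)^+\}+M(C-\xi)^+$ at threshold $\xi$. No cache of size $C$ saves more.

**Existing Approaches.** The standard tool for many objectives is to solve a geometric grid of them [9, 10]. Storing the union of those solutions gives a $(1+\varepsilon)$-approximation to every symmetric monotone norm of latency, with $O(\varepsilon^{-1}\log T)$ times the memory. This bound diverges as the error vanishes.

**Our Approach: Blending.** We give each conversation a weighted sum of the allocations that the tuned policies would give it. Each policy is weighted by the inverse of its threshold's quantile under a distribution over thresholds. A minimax argument, or online learning, removes the need to know that distribution.

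**Theoretical Guarantees.** Let $H$ be the largest expected number of cache hits achievable with capacity $C$. With divisible cache space, we prove the following.

1. For any known workload, capacity $\kappa C$ suffices to come within $e^{-\kappa}H$ of the optimal TEL at every threshold. The constant is optimal for each $\kappa>0$ (Theorem 1).
2. In hindsight, the worst-case memory factor for an exact match lies between $\ln T-6$ and $\ln T+1$ (Theorem 2).
3. Without a workload model, an online blend achieves $e^{-\kappa}H+O(\sqrt T)$ against finitely many tuned online policies, such as copies of T-LRU (Theorem 3).
4. In a large birth–death system with a common turn rate, explicit eviction timers achieve $\exp(1-e^\kappa)H$. They are asymptotically minimax optimal when the prompt length is deterministic (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the worst-case results, Section 4 the online policy, and Section 5 the stochastic analysis. Section 6 discusses limitations. Proofs are in the appendix.

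## 2 Related Work

**Classic Caching.** Belady's rule maximizes hits in hindsight [2], and comparison with a smaller cache goes back to Sleator and Tarjan [3]. Caching under given convex costs is studied in [4, 5]. Timer descriptions of LRU [6] and timer optimization through hazard rates [7] underlie Section 5.

**Simultaneous Optimization.** Kumar and Kleinberg [8] and Goel and Meyerson [9] approximate whole classes of symmetric objectives with one solution. The latter obtain logarithmic factors for concave functions of the allocation itself. Our objectives depend instead on what remains of unequal demands. For clustering, Gupta, Moondra and Singh [10] record a $(1+\varepsilon)$-approximation for all norms with $O(\varepsilon^{-1}\log n)$ times the budget. Exact simultaneous optima without extra resources are tied to submodular structure [11]. Water-filling is minimax optimal across equity objectives in online allocation [12].

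**Online Learning.** We use Blackwell's principle of controlling many objectives through their mixtures [13], with exponential weights [14]. Blum and Burch [15] combine online algorithms with switching costs under one objective. The density $1/s$ in our weights is familiar from minimax-regret pricing [16], where it also produces the constant $1/e$.

**Prompt Caching.** Theory since [1] covers competitive eviction [17], mean-field hit ratios [18], and fluid control of routing and retention [19]. The last of these also reserves a vanishing share of capacity, as we do. Y. Zhang [20] shows a conflict between total and maximum recomputation for identical conversations under depth-dependent costs.

**Our work.** To our knowledge, the memory cost of matching the whole curve $\xi\mapsto\min\mathrm{TEL}_\xi$ has not been studied. Compared with the grid method, we remove the approximation error and determine the memory factor up to an additive constant.

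## 3 The Memory Cost of Every Threshold

**Traces and Caching States.** We follow the optional-caching model of [1]. Request $t$ comes from conversation $\theta_t$ and has prompt length $q_t$. Conversation $i$ has history length $L_{i,t}$ before step $t$, which grows by the prompt and response when $i$ is served. The request has size $d_t=L_{\theta_t,t}+q_t$.

A *schedule of capacity $C$* starts empty and holds a prefix of $x_{i,t}$ blocks of conversation $i$ before step $t$, subject to
$$0\le x_{i,t}\le L_{i,t},\qquad \sum_i x_{i,t}\le C,\qquad x_{i,t+1}\le x_{i,t}\quad(i\ne\theta_t).$$
Request $t$ has $\hat x_t=x_{\theta_t,t}$ hits and latency $b_t=d_t-\hat x_t$.

Allocations are real numbers. Rounding them down to whole blocks preserves the constraints and adds less than one block to each latency.

**Objective: Regret over Thresholds.** We have
$$\mathrm{TEL}_\xi(x)=\sum_t(d_t-\xi)^+-S_\xi(x),\qquad S_\xi(x):=\sum_t\min\{\hat x_t,(d_t-\xi)^+\}.$$
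We call $S_\xi$ the *saving*.

A *workload* is a random trace with $\mathbb E\sum_t d_t<\infty$, together with the information available at each step. This information includes the past and may include predictions. A *policy* chooses its schedule from that information. Hindsight is the special case of a deterministic trace.

Let $S^*_\xi$ be the supremum of $\mathbb ES_\xi$ over policies of capacity $C$, so that $H=S_0^*$. Define
$$R(x)=\sup_{\xi\ge0}\big(S_\xi^*-\mathbb ES_\xi(x)\big),\qquad R^*(\kappa)=\inf\{R(x):x\text{ has capacity }\kappa C\}.$$
Thus $R(x)$ is the largest amount by which the expected TEL of $x$ exceeds the tuned optimum.

**Theorem 1 (Regret and Memory).** *For every workload and every $\kappa>0$, we have $R^*(\kappa)\le e^{-\kappa}H$. For all integers $C,m\ge1$, there is a deterministic trace with $H=mC$ and $R^*(\kappa)\ge(e^{-\kappa}-1/m)H$ for every $\kappa>0$.*

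With no extra memory, the worst-case cost of not choosing a threshold is therefore a $1/e$ fraction of the hits.

The proof uses the following weights. Fix thresholds $\xi_1\le\dots\le\xi_K$ and a probability vector $\nu$ on them. Put $F_k=\nu_1+\dots+\nu_k$, $F_0=0$ and $\delta=e^{-\kappa}$, and define
$$w_k(\nu)=\ln\frac{\max\{F_k,\delta\}}{\max\{F_{k-1},\delta\}},\qquad v_k(\nu)=\min\{F_k,\delta\}-\min\{F_{k-1},\delta\}.\tag{1}$$
The $w_k$ sum to $\kappa$ and divide the memory among the tuned policies. The $v_k$ sum to $\delta$ and measure the loss. See Appendix A.

**Theorem 2 (Exact Match in Hindsight).** *Let $T\ge4$ and $C\ge1$ be integers. Every trace with at most $T$ requests has a schedule $x$ of capacity $(1+\ln T)C$ such that*
$$\mathrm{TEL}_\xi(x)\le\mathrm{TEL}_\xi(x')\quad\text{for all }\xi\ge0\text{ and all schedules }x'\text{ of capacity }C.$$
*On some trace with at most $T$ requests, every such schedule needs capacity at least $(\ln T-6)C$.*

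The proof is in Appendix B. The two theorems extend beyond TEL.

- **Tail averages.** The sum of the $k$ largest latencies is $\min_{\xi\ge0}(k\xi+\mathrm{TEL}_\xi)$. The schedule in Theorem 2 therefore matches the optimal Conditional Value at Risk at every level.
- **Norms.** Its latency vector is weakly majorized by that of every schedule of capacity $C$. It is thus at least as good in every symmetric monotone norm [21].
- **Convex costs.** A nondecreasing convex cost with slope at most one is a constant plus a mixture of the functions $(b-\xi)^+$, of total mass at most one. A bound on $R(x)$ covers all such costs.

## 4 Blended T-LRU

Theorem 1 chooses its weights from a known workload. We now learn them from the trace.

Let $x^1,\dots,x^K$ be online policies of capacity $C$, paired with thresholds $\xi_1\le\dots\le\xi_K$. The main example takes $x^k$ to be T-LRU with threshold $\xi_k$. These base policies are only simulated and store no KV data. Let $D\le C$ bound the allocation that any of them gives to one conversation. The choice $D=C$ is always valid.

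> **Algorithm 1: Blended T-LRU**
>
> **Parameters:** memory factor $\kappa$, step size $\eta$.
>
> Start with $\nu_1$ uniform and $x_{i,1}=z_{i,1}=0$. After serving request $t$, with $\hat z_t=z_{\theta_t,t}$:
>
> 1. Compute $r_{k,t}=\min\{\hat x^k_t,(d_t-\xi_k)^+\}-\min\{\hat z_t,(d_t-\xi_k)^+\}$.
> 2. Update $\nu_{k,t+1}\propto\nu_{k,t}\exp(\eta r_{k,t}/D)$.
> 3. Advance the base policies. Set the targets $z_{i,t+1}=\min\{L_{i,t+1},\,D,\,\sum_k w_k(\nu_{t+1})\,x^k_{i,t+1}\}$.
> 4. Set $x_{\theta_t,t+1}=z_{\theta_t,t+1}$. For $i\ne\theta_t$, set $x_{i,t+1}=\min\{x_{i,t},z_{i,t+1}\}$.

Step 4 ensures that an idle conversation never regains an evicted block.

**Theorem 3 (Online Guarantee).** *Let $K\ge2$, $\kappa>0$ and $\eta=\sqrt{D\ln K/((2\kappa+7)CT)}$. On every trace of $T$ requests, Algorithm 1 has capacity $\kappa C$ and satisfies, for every $k$,*
$$\mathrm{TEL}_{\xi_k}(x)\le\mathrm{TEL}_{\xi_k}(x^k)+e^{-\kappa}H+2\sqrt{(2\kappa+7)\,CDT\ln K}.$$
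*Here $H$ is the hindsight-optimal hit count at capacity $C$. No guarantee for arbitrary base policies can have a smaller coefficient of $H$ and an $o(T)$ remainder.*

See Appendix C. Thresholds may repeat, so the family can include T-LRU with several prompt-length estimates, as well as variants that use predictions.

## 5 Optimal Timers in a Stochastic Conversation Model

The worst-case traces make longer conversations return more slowly. When timing is independent of length, extra memory is far more effective.

**Stochastic Conversation Model.** We use the birth–death model of [1] with a common turn rate.

- Conversations are born according to a stationary Poisson process of rate $N\mu$, where $N$ is an integer.
- Each issues a turn at birth, and then at rate $\lambda>0$ until it dies, unobserved, at rate $\mu>0$. We scale time so that $\lambda+\mu=1$.
- The prompt and response lengths $(Q,A)$ are i.i.d. across turns and independent of timing, with $0<\mathbb E[Q+A]<\infty$.

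Turns arrive at total rate $N$. The benchmark capacity is $C=Nc$ for a fixed $c>0$. The cache starts empty, and we count requests in the time window $[0,W]$. All policies, including the benchmarks, know the model and observe only the past. Limits are taken as $N,W\to\infty$.

Let $L$ be the history length after a typical turn. It is a sum of a geometric number of turn lengths, with mean $\ell=\mathbb E[Q+A]/\mu$. Put $g(\zeta)=\mathbb E(L-\zeta)^+$ for $\zeta\ge0$.

**The Cost of a Timer.** The gap $Z$ after a turn has density $\lambda e^{-a}$ and is infinite with probability $\mu$. A block with timer $a$ is stored for expected time
$$u(a)=\mu a+\lambda(1-e^{-a}).$$
If the conversation returns, the block is hit with probability $h=1-e^{-a}$. A conditional hit probability $h$ therefore costs
$$U(h)=\lambda h-\mu\ln(1-h).$$

Let $V=U^{-1}$ and $G(y)=yV(c/y)$, with $G(0)=0$. As Appendix D shows, $G(y)$ is the best saving per return when a mean of $y$ blocks per turn count toward TEL. The function $G$ is strictly concave and increasing, and $G'(0+)=1$.

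**Definition 1 (Graded Timers).** Choose $\bar h\in(0,1)$ so that $h^*=\min\{G',\bar h\}$ satisfies $\int_0^\ell U(h^*(y))\,dy=\kappa c$. After each turn, give the block at distance $\zeta$ from the end of the history the timer $-\ln(1-h^*(g(\zeta)))$. Define
$$\Delta(\kappa)=\frac1{G(\ell)}\int_0^\ell\big(G'(y)-\bar h\big)^+dy.$$

Appendix D shows that $\bar h$ exists and is unique. It also adds a vanishing reserve and an admission test, which enforce the capacity at all times.

The timers have a simple form. A policy that discards the last $\zeta$ blocks of every history can afford the timer $\tau$ given by $g(\zeta)u(\tau)=c$. Graded Timers keeps the block at distance $\zeta$ for time
$$\tau-\ln\big(1+u(\tau)/u'(\tau)\big),$$
up to a common cap. Earlier blocks live longer, so the retained blocks always form a prefix.

**Theorem 4 (Optimality of Graded Timers).** *Fix $\kappa>0$ in the model above.*

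1. *Graded Timers has capacity $\kappa C$ and satisfies $\limsup R(x)/H\le\Delta(\kappa)$. If $Q$ is deterministic, then $R^*(\kappa)/H\to\Delta(\kappa)$.*
2. *For all parameters, $\Delta(\kappa)\le\exp(1-e^\kappa)$. Equality holds in the limit $\lambda\to0$, $c/\ell\to0$.*
3. *For fixed parameters, $\ln(1/\Delta(\kappa))=\Theta(e^\kappa)$ as $\kappa\to\infty$.*

A relative regret $\varepsilon$ thus requires a memory factor of $\ln(1/\varepsilon)$ in the worst case, while $\ln(1+\ln(1/\varepsilon))$ suffices here. The value $\Delta(\kappa)$ depends on the length distribution only through its mean. The table evaluates the two sharp bounds on $R^*(\kappa)/H$.

| Memory factor $\kappa$ | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Any workload: $e^{-\kappa}$ | 0.368 | 0.223 | 0.135 | 0.050 |
| Birth–death limit: $\exp(1-e^\kappa)$ | 0.179 | 0.031 | 0.0017 | $5\times10^{-9}$ |

## 6 Future Directions and Conclusions

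We have determined how extra memory substitutes for choosing a TEL threshold, both in the worst case and for birth–death conversations.

The results concern tail averages, and they cannot be extended to exact matching of all percentiles. Open $n$ conversations with one-block prompts and histories $2C,4C,\dots,2nC$, and then let each return. Capacity $C$ can lower any chosen one of the $n$ largest order statistics by $C$. Matching all of them requires $nC$ hits from conversations that are idle together, which is a memory factor of $T/2$.

Two questions remain open. The constant in Theorem 3 is optimal for general base policies, but it may be smaller for T-LRU alone. We also do not know the exact trade-off under heterogeneous turn rates. Our model omits queueing, batching and shared prefixes, and we report no experiments.

# Appendix

## A Proof of Theorem 1

**Step one: an inequality for one request.**

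**Lemma 1.** *Let $w,v$ be given by (1). Let $y_1,\dots,y_K\in[0,B]$ and $\beta_1\ge\dots\ge\beta_K\ge0$, and put $z=\min\{B,\sum_kw_ky_k\}$. Then*
$$\sum_k\nu_k\big(\min\{y_k,\beta_k\}-\min\{z,\beta_k\}\big)\le\sum_kv_ky_k.$$

*Proof.* If $z=B$, every term on the left is nonpositive. Otherwise let $j$ be the number of indices with $\beta_k>z$. The terms with $k>j$ are nonpositive, so the left side is at most $\sum_{k\le j}\nu_ky_k-F_jz$.

The interval $[F_{k-1},F_k]\cap[\delta,1]$ has length $\nu_k-v_k$, and $w_k$ is the integral of $1/s$ over it. Hence $\nu_k-v_k\le F_jw_k$ for $k\le j$. Multiplying by $y_k$ and summing gives $\sum_{k\le j}\nu_ky_k\le F_jz+\sum_kv_ky_k$. ∎

**Step two: the upper bound.** Fix $\varepsilon>0$. The function $f(\xi)=\mathbb E\sum_t(d_t-\xi)^+$ is continuous and decreases to zero. Choose $0=\xi_1<\dots<\xi_K$ so that $f$ drops by at most $\varepsilon$ between neighbors and $f(\xi_K)\le\varepsilon$. Choose policies $x^k$ of capacity $C$ with $\mathbb ES_{\xi_k}(x^k)\ge S^*_{\xi_k}-\varepsilon$.

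For $w\ge0$ with $\sum_kw_k=\kappa$, define the blend
$$x^w_{i,t}=\min\Big\{L_{i,t},\ \sum_kw_kx^k_{i,t}\Big\}.$$
It has capacity $\kappa C$, uses only the available information, and does not increase while $i$ is idle. Let
$$\Phi(w,\nu)=\sum_k\nu_k\,\mathbb E\big[S_{\xi_k}(x^k)-S_{\xi_k}(x^w)\big].$$
Apply Lemma 1 to each request, with $y_k=\hat x_t^k$, $B=L_{\theta_t,t}$ and $\beta_k=(d_t-\xi_k)^+$. This gives
$$\Phi(w(\nu),\nu)\le\sum_kv_k(\nu)\,\mathbb ES_0(x^k)\le\delta H.$$

The function $\Phi$ is continuous, convex in $w$ and linear in $\nu$, and both variables range over simplices. By the minimax theorem, a single $w$ satisfies $\Phi(w,\nu)\le\delta H$ for all $\nu$. Its regret at each $\xi_k$ is at most $\delta H+\varepsilon$.

For general $\xi$, let $\xi_k$ be the largest grid point not exceeding it. Then $S_\xi^*\le S^*_{\xi_k}$, and
$$\mathbb ES_{\xi_k}(x^w)-\mathbb ES_\xi(x^w)\le f(\xi_k)-f(\xi)\le\varepsilon.$$
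Hence $R(x^w)\le\delta H+2\varepsilon$. Let $\varepsilon\to0$.

**Step three: the lower bound.**

**Lemma 2.** *Let $n_1\ge\dots\ge n_m\ge1$ be integers, and put $\bar n(s)=\min\{n_j:n_j\ge s\}$ for $0<s\le n_1$. There is a trace with $2\sum_jn_j$ requests and $H=n_1C$ on which every schedule of capacity $\kappa C$ and regret $\rho C$ satisfies*
$$\kappa\ge\int_\rho^{n_1}\frac{ds}{\bar n(s)}.$$

*Proof.* For each level $j$, divide the time interval $[0,1]$ into $n_j$ equal pieces. Each piece carries a conversation with two turns, one at each endpoint. All prompts have one block, and the first response at level $j$ has $jC$ blocks. Order requests by time, placing second turns before first turns in case of ties.

Let $X_j$ be the total number of hits at level $j$. A block that is hit was stored throughout a piece of length $1/n_j$. Averaging the occupancy over $[0,1]$ gives
$$\sum_jX_j/n_j\le\kappa C.\tag{2}$$
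Taking $\kappa=1$ shows that $H\le n_1C$.

At threshold $(j-1)C+2$, levels below $j$ yield no saving. Keeping $C$ blocks of each level-$j$ conversation uses capacity $C$ and saves $n_jC$. Thus $H=n_1C$, and $\sum_{i\ge j}X_i\ge(n_j-\rho)^+C$ for each $j$. Note that $0\le\rho\le n_1$.

Set $1/n_0=0$ and $n_{m+1}=0$. Summation by parts in (2) gives
$$\kappa\ge\sum_{j}\Big(\frac1{n_j}-\frac1{n_{j-1}}\Big)(n_j-\rho)^+=\sum_j\frac{(n_j-\rho)^+-(n_{j+1}-\rho)^+}{n_j}.$$
This is the stated integral, because $\bar n=n_j$ on $(n_{j+1},n_j]$. ∎

Take $n_j=m+1-j$. Then $\bar n(s)\le s+1$, so $\kappa\ge\ln\frac{m+1}{\rho+1}$. It follows that $\rho/m\ge e^{-\kappa}-1/m$. Randomization does not help, since the mean of a random schedule is feasible and $S_\xi$ is concave. ∎

## B Proof of Theorem 2

**Step one: the upper bound.** We have $H\le CT$, so Theorem 1 gives $R^*(\ln T)\le C$. On a fixed trace the schedules form a compact set and $R$ is lower semicontinuous. Hence some schedule of capacity $C\ln T$ has regret at most $C$. Let $b_t$ be its latencies.

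We spend $C$ more blocks on the slowest requests. Put $p_t=(b_t-\max\{\zeta,q_t\})^+$, and choose $\zeta\ge0$ so that $\sum_tp_t=C$. If the sum is below $C$ even at $\zeta=0$, take $\zeta=0$.

Throughout the idle period that ends with request $t$, raise that conversation's allocation to $\hat x_t+p_t$ wherever it is smaller. This respects the history bound, since $p_t\le b_t-q_t$. It adds at most $\sum_tp_t\le C$ to the occupancy at any step, and it lowers $b_t$ by $p_t$.

- If $\xi\ge\zeta$, request $t$ now contributes $(q_t-\xi)^+$ to TEL, which is the least possible.
- If $\xi<\zeta$, every reduction takes place above $\xi$. So TEL falls by exactly $C$, which cancels the regret.

**Step two: the lower bound.** Apply Lemma 2 with $m=\lfloor\sqrt T/2\rfloor$, $n_j=\lfloor m^2/j^2\rfloor$ and $\rho=0$. The trace has at most $\pi^2m^2/3\le T$ requests.

For an integer $s\in[1,m^2]$, the index $j=\lfloor m/\sqrt s\rfloor$ satisfies $n_j\ge s$. Therefore
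$$\frac1{\bar n(s)}\ge\frac{j^2}{m^2}\ge\Big(\frac1{\sqrt s}-\frac1m\Big)^2.$$
The function $\bar n$ is constant on $(s-1,s]$, and $\sum_{s\le m^2}s^{-1/2}\le2m$. Summing over $s$ gives $\kappa\ge\ln m^2-4+1$. Since $m\ge\sqrt T/4$, this is at least $\ln T-6$. ∎

## C Proof of Theorem 3

The targets sum to at most $\kappa C$ and $x\le z$, so the capacity bound holds.

**Step one: the targets have small regret.** We have $|r_{k,t}|\le D$. The potential $\ln\sum_k\exp(\eta\sum_{t'<t}r_{k,t'}/D)$ starts at $\ln K$. By Hoeffding's lemma, it grows at step $t$ by at most $\eta\langle\nu_t,r_t\rangle/D+\eta^2/2$. Lemma 1, with $B=\min\{L_{\theta_t,t},D\}$, bounds the inner product. Hence, for each $k$,
$$\sum_tr_{k,t}\le\sum_t\sum_jv_j(\nu_t)\hat x^j_t+\frac{D\ln K}\eta+\frac{\eta DT}2.\tag{3}$$

**Step two: the weights move slowly.** We claim that
$$\|w(\nu_{t+1})-w(\nu_t)\|_1\le2\eta(\kappa+1),\qquad\|v(\nu_{t+1})-v(\nu_t)\|_1\le4\eta\delta.\tag{4}$$
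Interpolate by $\nu_k(s)\propto\nu_{k,t}\exp(s\eta r_{k,t}/D)$ for $s\in[0,1]$. Then $\dot\nu_k=a_k\nu_k$, where all $a_k$ lie in one interval of length $2\eta$ that contains zero. Let $m_k=\dot F_k/F_k$, which is a weighted average of $a_1,\dots,a_k$.

Let $j$ be the first index with $F_j>\delta$. For almost every $s$, we have $\dot F_k=0$ whenever $F_k=\delta$. At such $s$:

- For $k<j$, we have $\dot w_k=0$ and $|\dot v_k|\le2\eta\nu_k$.
- For $k=j$, we have $|\dot w_j|=|m_j|\le2\eta$ and $|\dot v_j|=|\dot F_{j-1}|\le2\eta\delta$.
- For $k>j$, we have $\dot v_k=0$ and $|\dot w_k|=|m_k-m_{k-1}|=\frac{\nu_k}{F_k}|a_k-m_{k-1}|\le2\eta w_k$.

Summing over $k$ and integrating over $s$ proves (4).

**Step three: following the targets.** Consider lines 3 and 4 of the algorithm with any nonnegative weights $\omega_t$ in place of $w(\nu_t)$. The gap $z_{i,t}-x_{i,t}$ is nonnegative, and it is zero at the start and after each request of $i$. At any other step it grows by at most
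$$(z_{i,t+1}-z_{i,t})^+\le\sum_k|\omega_{k,t+1}-\omega_{k,t}|\,x^k_{i,t},$$
because $L_{i,t}$ is unchanged and the base allocations cannot increase. Summing over conversations and steps gives
$$\sum_t(\hat z_t-\hat x_t)\le C\sum_t\|\omega_{t+1}-\omega_t\|_1.\tag{5}$$

First take $\omega_t=w(\nu_t)$. By (4) and (5), the actual saving at any threshold is within $2\eta(\kappa+1)CT$ of the saving of the targets.

Next take $\omega_t=v(\nu_t)/\delta$. The targets are now convex combinations, so the caps are inactive. The resulting schedule has capacity $C$ and therefore at most $H$ hits. By (4) and (5), the double sum in (3) is at most $\delta(H+4\eta CT)$.

Adding these bounds and using $D\le C$, we obtain
$$\mathrm{TEL}_{\xi_k}(x)-\mathrm{TEL}_{\xi_k}(x^k)\le\delta H+\frac{D\ln K}{\eta}+(2\kappa+7)\eta CT.$$
The stated $\eta$ gives the result.

**Step four: sharpness.** Concatenate copies of the trace of Lemma 2 with $n_j=m+1-j$. Its comparison schedules can be run online, since the first response reveals the level. The proof of the lemma applies with all hit counts divided by the number of copies. So the regret against one of these $m$ policies is at least $(e^{-\kappa}-1/m)H$, while $H$ grows linearly in $T$. Let the number of copies, and then $m$, tend to infinity. ∎

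## D Proof of Theorem 4

We allow evictions at any time. This does not enlarge the class of policies in any useful way, since evictions can be postponed to the next request without losing hits.

Define the normalized saving on histories by
$$\Sigma_\zeta(x)=\frac1{\lambda NW}\,\mathbb E\sum_t\min\{\hat x_t,(L_{\theta_t,t}-\zeta)^+\}.$$
Each new prompt is independent of the history and its allocation, and $\hat x_t\le L_{\theta_t,t}$. Therefore
$$\mathbb ES_\xi(x)=\lambda NW\;\mathbb E_Q\,\Sigma_{(\xi-Q)^+}(x).\tag{6}$$

**Step one: reduction to hit profiles.**

**Lemma 3.** *Fix $c'>0$. Call a measurable $h:[0,\ell]\to[0,1]$ affordable if $\int_0^\ell U(h)\le c'$.*

*(a) Every policy of capacity $Nc'$ has an affordable $h$ with $\Sigma_\zeta\le\int_0^{g(\zeta)}h$ for all $\zeta\ge0$.*

*(b) Every nonincreasing affordable $h$ has policies of capacity $Nc'$ with $\Sigma_\zeta\ge\int_0^{g(\zeta)}h-o(1)$, uniformly in $\zeta$.*

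*Proof.* (a) Index the turns in the window by $j$. Let $L_j$ be the history after turn $j$ and $Z_j$ the following gap. Let $x_j(a)$ be the allocation just before idle age $a$, set to zero if $a>Z_j$ or the window has ended. Since $\mathbb P(Z\ge a)=u'(a)$, we normalize by putting
$$m(a)=\frac{\mathbb E\sum_jx_j(a)}{NW\,u'(a)}.$$
Integrating the capacity constraint over the window gives $\int_0^\infty u'(a)m(a)\,da\le c'$.

Conversations are independent and lifetimes are memoryless. Given the observed past, a conversation idle for time $a$ therefore returns at rate $\lambda e^{-a}/u'(a)$. Allocations are predictable, so
$$\Sigma_\zeta=\int_0^\infty\frac{e^{-a}}{NW\,u'(a)}\,\mathbb E\sum_{j:Z_j\ge a}\min\{x_j(a),(L_j-\zeta)^+\}\,da.$$
Each gap is independent of the past, so $\mathbb E\sum_{j:Z_j\ge a}(L_j-\zeta)^+=NWu'(a)g(\zeta)$. Hence
$$\Sigma_\zeta\le\int_0^\infty e^{-a}\min\{m(a),g(\zeta)\}\,da=\int_0^{g(\zeta)}h,\qquad h(y):=\int_{\{m>y\}}e^{-a}\,da.$$

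The substitution $p=1-e^{-a}$ maps $\{m>y\}$ to a set of measure $h(y)$, and it gives $u'(a)\,da=U'(p)\,dp$. Since $U'$ is increasing, $\int_{\{m>y\}}u'\ge U(h(y))$. Integrating over $y$ shows that $h$ is affordable.

(b) Put $h_\varepsilon=(1-\varepsilon)h$, and give distance $\zeta$ the timer $-\ln(1-h_\varepsilon(g(\zeta)))$. These timers are nondecreasing in $\zeta$ and at most $\ln(1/\varepsilon)$.

First ignore the capacity. Use the substitution $y=g(\zeta)$, for which $dy=-\mathbb P(L>\zeta)\,d\zeta$. The expected saving per turn is then $\lambda\int_0^{g(\zeta)}h_\varepsilon$. The stationary occupancy $Y_N$ has mean $N\int_0^\ell U(h_\varepsilon)$, which is at most $(1-\varepsilon)Nc'$ by convexity.

Now cache turn $j$ only if $L_j$, plus the amount that the unconstrained timers would hold for all other conversations, is at most $Nc'$. This enforces the capacity.

By the Mecke formula [22], the other conversations, seen from a turn of one conversation, form an independent copy of the Poisson process. Refusals therefore reduce $\Sigma_\zeta$ by at most $\mathbb E[L\,\mathbf 1\{L+Y_N>Nc'\}]$, with $L$ and $Y_N$ independent. By superposition, $Y_N$ is a sum of $N$ i.i.d. integrable variables. The loss tends to zero by the law of large numbers and dominated convergence.

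The end of the window costs at most $\ell\ln(1/\varepsilon)/W$, and replacing $h$ by $h_\varepsilon$ costs at most $\varepsilon\ell$. Letting $\varepsilon\to0$ slowly proves (b). ∎

At capacity $Nc$, part (a) and Jensen's inequality give $\Sigma_\zeta\le G(g(\zeta))$. Part (b), with $y=g(\zeta)$ and $h=V(c/y)\mathbf 1_{[0,y]}$, attains this value in the limit. In particular, $H/(\lambda NW)\to G(\ell)$.

**Step two: memory as a function of regret.** For $\bar h\in[0,1)$, define
$$r=\frac1c\int_0^\ell(G'-\bar h)^+,\qquad\kappa=\frac1c\int_0^\ell U(\min\{G',\bar h\}).$$
Let $y_0>0$ be the length of $\{y\in(0,\ell]:G'(y)>\bar h\}$. Then $dr/d\bar h=-y_0/c$ and $d\kappa/d\bar h=U'(\bar h)y_0/c$.

As $\bar h$ increases, $r$ decreases from $\gamma:=G(\ell)/c$ to zero. We have $\gamma\le1$ because $U(h)\ge h$. Viewing $\bar h$ as a function of $r$, we obtain
$$\kappa=\int_r^\gamma U'(\bar h(s))\,ds,\qquad\Delta=r/\gamma.\tag{7}$$

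Since $cr=\max_{0\le y\le\ell}(G(y)-\bar hy)$, with the maximum at $y_0$, the substitution $c/y=u(\tau)$ gives
$$\bar h(s)=\max_{\tau:\,u(\tau)\ge c/\ell}\big(1-e^{-\tau}-s\,u(\tau)\big).\tag{8}$$
For $s\in(0,1)$, the unconstrained maximizer solves $1/s=\lambda+\mu e^\tau$. The identity $u+u'=1+\mu\tau$ shows that the unconstrained maximum is $1-s(1+\mu\tau)$. Thus
$$U'(\bar h(s))\le\phi(s):=\lambda+\frac{\mu}{s(1+\mu\tau)},$$
with equality when the constraint in (8) is slack.

We claim that $\phi(s)$ increases with $\mu$ when $s$ is fixed and $\lambda=1-\mu$. Put $\alpha=1/s-1$ and $\psi=\alpha/\mu=e^\tau-1$. Then $\phi-1=\mu(\alpha-\mu\tau)/(1+\mu\tau)$, so
$$\frac1{\phi-1}=\frac1{\alpha^2}\Big(\frac{\psi-\ln(1+\psi)}{\psi^2}\Big)^{-1}+\frac1\alpha\Big(\frac1\tau-\frac1{e^\tau-1}\Big)^{-1}.$$
The first bracket equals $\int_0^1p\,(1+\psi p)^{-1}dp$, which decreases in $\psi$. The second is positive and has derivative $-\tau^{-2}+(2\sinh(\tau/2))^{-2}<0$. Both $\psi$ and $\tau$ decrease as $\mu$ increases, which proves the claim.

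Evaluating at $\mu=1$ gives $\phi(s)\le1/(s(1-\ln s))$. By (7),
$$\kappa\le\ln\frac{1-\ln r}{1-\ln\gamma}=\ln\Big(1+\frac{\ln(1/\Delta)}{1-\ln\gamma}\Big)\le\ln\big(1+\ln(1/\Delta)\big).$$
This is the inequality in part 2.

Now let $\lambda\to0$ and $c/\ell\to0$. Then $\gamma\to1$, and for each $s\in(0,1)$ the constraint in (8) is eventually slack. By dominated convergence, the integral in (7) tends to $\ln(1-\ln r)$ for each fixed $r\in(0,1)$. By monotonicity, $\Delta(\kappa)\to\exp(1-e^\kappa)$.

For fixed parameters, the constraint is slack for all small $s$, and $\tau\le\ln(1/(\mu s))$. For those $s$,
$$U'(\bar h(s))\ge\frac1{s\,\big(1/\mu+\ln(1/\mu)-\ln s\big)}.$$
Hence $\kappa\ge\ln\ln(1/r)-O(1)$ as $r\to0$. Together with part 2, this proves part 3. It also shows that $\kappa$ increases continuously from $0$ to $\infty$ with $\bar h$, so Definition 1 is valid.

**Step three: optimality.** The profile $h^*$ is nonincreasing and satisfies
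$$\int_0^yh^*\ge G(y)-cr\quad\text{for all }y\in[0,\ell],$$
with equality for $y\ge y_0$. Apply Lemma 3(b) with $c'=\kappa c$. By (6) and the benchmark bound $\Sigma_\zeta\le G(g(\zeta))$, the regret of Graded Timers is at most $\lambda NW(cr+o(1))$. Dividing by $H$ gives the upper bound in part 1.

For the lower bound, suppose that $Q=q$ is deterministic. Take any policy of capacity $\kappa C$, and let $h$ be its profile from Lemma 3(a).

The function $U'(h^*)$ is continuous, positive, nonincreasing and constant on $[0,y_0]$. So $U'(h^*(y))=\pi([y,\ell])$ for a finite nonzero measure $\pi$ on $[y_0,\ell]$, which does not depend on the policy. By convexity of $U$,
$$0\ge\int_0^\ell\big(U(h)-U(h^*)\big)\ge\int_0^\ell U'(h^*)(h-h^*)=\int\Big(\int_0^yh-G(y)+cr\Big)\,\pi(dy).$$
The $\pi$-average of $G(y)-\int_0^yh$ is therefore at least $cr$.

For $y\in[y_0,\ell]$, consider the threshold $\xi=q+g^{-1}(y)$. The policy's normalized saving there is at most $\int_0^yh$, while the normalized benchmark tends to $G(y)$. Averaging over $\pi$ and using bounded convergence gives $R(x)\ge\lambda NW(cr-o(1))$, uniformly over policies. Dividing by $H$ shows that $R^*(\kappa)/H\to\Delta(\kappa)$. ∎
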